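\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\lmax}{\lambda_{\mathrm{max}}}

\begin{document}

\title[Norm decay for heat semigroup scattering on graphs]{A direct proof of norm decay for the heat semigroup scattering transform on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the theorem of Bodmann and Emilsdottir that the layers of their graph scattering transform decay exponentially in norm. The original argument passes through the positivity of a heat semigroup and a Beurling-Deny inequality. We obtain the same statement, with the same constants, from the operator norm of the high-pass filter alone. The refined bound for signals close to the kernel of the Laplacian also follows without positivity of the semigroup. An example with complete graphs shows that the constants are optimal in every layer.
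\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the decay of a signal as it moves through the layers of a scattering transform on a graph. Scattering transforms go back to Mallat \cite{Mallat}, who produced features of signals on Euclidean spaces by alternating wavelet filters with the absolute value. In practice only a few layers are computed, and a decay estimate controls what is lost by discarding the others. For Euclidean spaces, such estimates were found by Waldspurger \cite{Waldspurger} and by Wiatowski, Grohs, and B\"olcskei \cite{WGB}, while F\"uhr and Getter \cite{FG} showed that the decay can be arbitrarily slow for general square-integrable signals.

On a graph with $n$ vertices, Zou and Lerman \cite{ZL} proved that the energy in their wavelet scattering transform shrinks by a factor $1-2/n$ or better in each layer after the first. Koke and Kutyniok \cite{KK} treated more general filters with the help of an eigenvector with positive entries. Bodmann and Emilsdottir \cite{BE} built a transform from the heat semigroup of a Laplacian that can be adapted to data. Their main theorem \cite[Theorem 3.3]{BE} gives a rate of decay in which the graph enters only through the largest eigenvalue of this Laplacian.

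The proof in \cite{BE} has four stages. First, the semigroup is shown to preserve positivity, by a small-time expansion and an induction over the distance between vertices (Proposition 2.3 there). Second, a Pythagoras identity splits the energy between a low-pass and a high-pass filter (Proposition 3.1). Third, these two facts yield a Beurling-Deny inequality, which removes the absolute value between two consecutive high-pass filters (Proposition 3.2). Finally, a spectral estimate is applied and iterated.

Our observation is that the first three stages can be omitted. If the spectral estimate is applied \emph{before} the absolute value is removed, then the absolute value stands alone inside a norm, where it has no effect.

Estimating a layered network by the product of the operator norms of its layers is a standard device, and we claim no credit for it. It appears in the work of Szegedy and co-authors \cite{Szegedy}, and in the stability estimates for graph scattering by Gama, Bruna, and Ribeiro \cite{GBR} and by Ioannidis, Chen, and Giannakis \cite{ICG}. It produces decay here because the heat semigroup of a bounded generator is invertible, which keeps the norm of the high-pass filter strictly below one. Among results on decay, the closest is a general recursion of Getter \cite[Section II]{Getter}, based on the fraction of energy that the low-pass filter extracts in each layer. That recursion could also be specialized to give the theorem without positivity, although this is not done there. Such a derivation would still use the splitting of energy and a lower bound for the low-pass filter, and the proof below needs neither. We are not aware of an earlier account of this simplification of \cite{BE}.

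In summary, this note provides:
\begin{itemize}
\item A proof of \cite[Theorem 3.3]{BE} that consists of one inequality and its iteration. The assumption that the graph is connected is not needed.
\item Direct proofs of two consequences, the conservation of energy and the signal-dependent bound \cite[Proposition 3.6]{BE}.
\item An example showing that no argument, with or without positivity, can give better constants in terms of the largest eigenvalue.
\end{itemize}

Section~\ref{sec:prelim} recalls the Laplacian. Section~\ref{sec:decay} contains the definition of the transform, the theorem and its consequences. The example is worked out in Section~\ref{sec:example}. All numbered references to \cite{BE} are to the arXiv text.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{BE}. Let $(V,E)$ be a \emph{directed graph}, with a finite set $V$ of $n\ge 1$ vertices and a set $E$ of ordered pairs of vertices. The space $\ell^2(V)$ of real-valued functions on $V$ carries the inner product $\langle f,h\rangle=\sum_{i\in V}f(i)h(i)$ and the induced norm. The absolute value $|h|$ is taken pointwise, so $\|\,|h|\,\|=\|h\|$.

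A \emph{weight} $w:E\to(0,\infty)$ and a \emph{drift} $a:E\to\mathbb R$ determine the \emph{Laplacian} $\Delta_{w,a}$, the self-adjoint operator on $\ell^2(V)$ with quadratic form
\begin{equation}\label{eq:form}
 \langle \Delta_{w,a}h,h\rangle=Q_{w,a}(h)=\sum_{(i,j)\in E}w(i,j)\,\bigl|e^{a(i,j)}h(i)-h(j)\bigr|^2 .
\end{equation}
The drift is a \emph{gradient field} with \emph{potential} $\phi:V\to\mathbb R$ if $a(i,j)=\phi(j)-\phi(i)$ on every edge.

We fix an orthonormal basis $u_1,\dots,u_n$ of eigenvectors of $\Delta_{w,a}$, with eigenvalues $\lambda_1,\dots,\lambda_n$. These are non-negative by \eqref{eq:form}, and the largest is denoted by $\lmax$. A function $\psi$ of the Laplacian is defined as usual by $\psi(\Delta_{w,a})u_m=\psi(\lambda_m)u_m$.

\section{Norm decay in the scattering transform}\label{sec:decay}

Each layer of the transform takes an absolute value and then separates the result into a low-pass and a high-pass part. The high-pass part is handed to the next layer.

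\begin{defn}[\cite{BE}]\label{def:scatter}
For $t>0$, the low-pass and high-pass filters are
$$
 T_t=e^{-t\Delta_{w,a}/2}\qquad\text{and}\qquad S_t=(I-e^{-t\Delta_{w,a}})^{1/2}.
$$
The scattering transform of $f\in\ell^2(V)$ is the sequence $(f_k,g_k)_{k=0}^\infty$ with $f_0=0$, $g_0=f$, and
$$
 f_k=T_t|g_{k-1}|,\qquad g_k=S_t|g_{k-1}|\qquad (k\ge1).
$$
\end{defn}

From here on, we abbreviate
$$
 \rho=(1-e^{-t\lmax})^{1/2}\in[0,1),
$$
with the convention $\rho^0=1$. The theorem of Bodmann and Emilsdottir can now be proved without further preparation.

\begin{thm}\label{thm:main}
Let $(V,E)$ be a finite directed graph with weight $w$ and drift $a$, let $t>0$, and let $(f_k,g_k)_{k=0}^\infty$ be the scattering transform of $f\in\ell^2(V)$. Then for every $k\ge1$,
$$
 \|g_k\|\le(1-e^{-t\lmax})^{(k-1)/2}\,\bigl\|S_t|g_0|\bigr\|\le(1-e^{-t\lmax})^{k/2}\,\|f\| .
$$
\end{thm}

\begin{proof}
For any $h\in\ell^2(V)$, expanding $|h|$ in the eigenbasis and using $\lambda_m\le\lmax$ gives
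$$
 \bigl\|S_t|h|\bigr\|^2=\sum_{m=1}^n(1-e^{-t\lambda_m})\,\langle |h|,u_m\rangle^2\le\rho^2\,\bigl\|\,|h|\,\bigr\|^2=\rho^2\|h\|^2 .
$$
With $h=g_{j-1}$, this reads $\|g_j\|\le\rho\|g_{j-1}\|$ for each $j\ge1$. Hence $\|g_k\|\le\rho^{k-1}\|g_1\|\le\rho^k\|g_0\|$, which is the claim because $g_1=S_t|g_0|$ and $g_0=f$.
\end{proof}

\begin{rem}
The proof uses only that $\|S_t\|\le\rho$ and that the nonlinear step does not increase the norm. The absolute value may therefore be replaced by any map with this property, such as a rectified linear unit. Likewise, $\Delta_{w,a}$ may be replaced by any bounded, positive semidefinite, self-adjoint operator on a Hilbert space, with its norm in place of $\lmax$. This includes signed and magnetic graph Laplacians, whose semigroups need not preserve positivity.
\end{rem}

We turn to the consequences of the theorem. The first says that the low-pass outputs capture the energy of the signal, up to an exponentially small truncation error. It is the only place where we use the Pythagoras identity of \cite{BE}.

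\begin{cor}\label{cor:energy}
In the setting of Theorem~\ref{thm:main}, for every $K\ge1$,
$$
 0\le\|f\|^2-\sum_{k=1}^K\|f_k\|^2\le\rho^{2K}\|f\|^2 .
$$
In particular, $\|f\|^2=\sum_{k=1}^\infty\|f_k\|^2$.
\end{cor}

\begin{proof}
The filters are self-adjoint and $T_t^2+S_t^2=I$, so $\|f_k\|^2=\|g_{k-1}\|^2-\|g_k\|^2$. The difference in the statement thus telescopes to $\|g_K\|^2$, which is bounded by the theorem.
\end{proof}

In \cite[Corollary 3.4]{BE}, the series is printed with $g_k$ in place of $f_k$. This appears to be a misprint, since for $a=0$ and constant $f$ all $g_k$ with $k\ge1$ vanish.

The second consequence is the refined bound of \cite[Proposition 3.6 and Corollary 3.7]{BE}, where $Q_{w,a}(f)^{1/2}$ is written as $\|M_{\sqrt w}D_af\|$. The derivation there invokes the Beurling-Deny inequality for $S_t$ a second time. Once more it helps to apply the spectral estimate first. What remains is the elementary inequality $Q_{w,a}(|f|)\le Q_{w,a}(f)$, also noted in \cite{BE}, and there is no need to transfer it to the semigroup.

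\begin{prop}\label{prop:refined}
In the setting of Theorem~\ref{thm:main}, for every $k\ge1$,
$$
 \|g_k\|\le\sqrt t\,\rho^{k-1}\,Q_{w,a}(f)^{1/2}.
$$
If $a$ is a gradient field with potential $\phi$ and $f=ce^\phi+h$ with $c\in\mathbb R$ and $h\in\ell^2(V)$, then the same bound holds with $Q_{w,a}(h)$ in place of $Q_{w,a}(f)$.
\end{prop}

\begin{proof}
We have
$$
 \|g_1\|^2=\sum_{m=1}^n(1-e^{-t\lambda_m})\,\langle|f|,u_m\rangle^2\le t\,Q_{w,a}(|f|)\le t\,Q_{w,a}(f).
$$
The first inequality comes from $1-e^{-x}\le x$. The second comes from $\bigl||x|-|y|\bigr|\le|x-y|$, applied to each term of \eqref{eq:form} with $x=e^{a(i,j)}f(i)$ and $y=f(j)$. The bound now follows from $\|g_k\|\le\rho^{k-1}\|g_1\|$. For a gradient field, $e^{a(i,j)}e^{\phi(i)}-e^{\phi(j)}=0$ on every edge, so $Q_{w,a}(ce^\phi+h)=Q_{w,a}(h)$.
\end{proof}

\begin{rem}
For a random signal, Proposition~\ref{prop:refined} converts any tail bound for $Q_{w,a}(f)$ into a simultaneous tail bound for all layers. In \cite{BE}, it is combined for this purpose with a separate variance estimate for log-normal random walks, Theorem 4.8 there. We neither use nor reprove that estimate, and it needs a correction as printed. For a single edge and variances $\sigma_0^2<\sigma_1^2\to0$, its right-hand side tends to $0$, whereas its left-hand side tends to $2$ by the moment formula in \cite[Corollary 4.7]{BE}.
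\end{rem}

\section{An example with complete graphs}\label{sec:example}

The proof of Theorem~\ref{thm:main} ignores the tendency of the absolute value to move energy to low frequencies, so one might expect a finer argument to give better constants. The following example rules this out for bounds that depend only on $k$, $t$ and $\lmax$.

\begin{prop}
Let $t,\lambda>0$ and $n\ge3$. Take $V=\{1,\dots,n\}$, $E=\{(i,j):i<j\}$, $w=\lambda/n$ and $a=0$, and let $f=\delta_1$ be the indicator function of the first vertex. Then $\lmax=\lambda$, and for every $k\ge1$,
$$
 \|g_k\|=\Bigl(1-\frac2n\Bigr)^{k-1}\rho^{k-1}\|g_1\|,\qquad
 \|g_1\|=\Bigl(1-\frac1n\Bigr)^{1/2}\rho\,\|f\| .
$$
\end{prop}

\begin{proof}
Let $\mathbf 1$ be the constant function with value one, and let $P$ be the orthogonal projection onto its orthogonal complement. Since
$$
 \sum_{i<j}(h(i)-h(j))^2=n\|h\|^2-\langle h,\mathbf 1\rangle^2=n\|Ph\|^2,
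$$
we have $\Delta_{w,a}=\lambda P$, and hence $\lmax=\lambda$ and $S_t=\rho P$. The function $v=P\delta_1=\delta_1-\frac1n\mathbf 1$ satisfies
$$
 \|v\|^2=1-\tfrac1n,\qquad |v|=\bigl(1-\tfrac2n\bigr)\delta_1+\tfrac1n\mathbf 1,\qquad P|v|=\bigl(1-\tfrac2n\bigr)v .
$$
Starting from $g_1=\rho v$, induction gives $g_k=\rho^k(1-\frac2n)^{k-1}v$. Taking norms yields both identities.
\end{proof}

When $k$, $t$ and $\lambda$ are fixed and $n\to\infty$, the ratio of the two sides in each inequality of Theorem~\ref{thm:main} tends to one. An improvement must therefore use additional information, such as the number of vertices or the regularity of the signal.

\end{document}
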